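# THE POWER OF TWO CHOICES FOR COLUMN PAVINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence bound for the Randomized Block Gauss-Seidel method depends on its column paving through the number of blocks and the *load*, the largest squared spectral norm of a block. Let $A$ be a fixed matrix with $n$ columns of norm at most one, and let $\max(2,\|A\|^2)\le s\le n$. Sending each column to one of $s$ blocks at random can give load of order $\log s/\log\log s$. We ask what happens when each column is offered two random blocks and may join either. With probability at least $1-1/n$, some selection has load $O(\log n/\log s)$. With the same probability, an explicit online rule has load at most $\log_2\log_2 s+O(\log n/\log s)$. For $s\ge\log n$ both bounds have optimal order, and the coefficient of $\log_2\log_2 s$ cannot be lowered. If $s\ge 8\log n$ and refused columns may draw again, then with probability at least $1-1/n$ an online rule has load at most 48 and needs at most two draws per column on average.

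## 1. INTRODUCTION

The Randomized Block Gauss-Seidel method (RBGS) solves a least-squares problem by fixing a partition of the columns, called a column paving, and repeatedly minimizing over a random block. Wu [Wu18] bounds its rate using the number of blocks and one further parameter, which amounts to the load of the paving. The experiments there use a random partition, and the final section raises the possibility of drawing more than one.

If all columns are the same unit vector, the load of a random partition is the number of balls in the fullest bin. In that setting, offering each ball two bins reduces the load dramatically [ABKU99]. Does the same happen for a general matrix? The classical arguments do not transfer directly. A block may be full in one direction and empty in another, and its spectral norm depends on cancellations among its columns.

**Contribution.** We show that the classical bounds survive. For columns of norm at most one, $\|A\|^2\le s$ and $n^c\le s\le n$, the worst-case loads are as follows, with constants depending only on $c>0$.

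| Offers per column | Load, with high probability |
|---|---|
| one (known) | $\Theta(\log n/\log\log n)$ |
| two, selected online (Theorem 2) | $\log_2\log_2 n\pm O(1)$ |
| two, selected offline (Theorem 1) | $O(1)$ |

No incoherence assumption or preprocessing is needed. Theorem 3 also constructs online a paving of constant load with $O(\|A\|^2+\log n)$ blocks.

### 1.1. Model and Notation

The real matrix $A$ has columns $a_1,\dots,a_n$ and transpose $A^*$. We write $A_\tau$ for a column submatrix and $\|\cdot\|$ for the Euclidean or spectral norm. Throughout,

$$\|a_i\|\le1,\qquad \|A\|^2\le s,\qquad 2\le s\le n,\qquad L:=\frac{\log n}{\log s}\ge 1. \tag{1}$$

We normalize columns, whereas [Wu18] normalizes rows. Scaling columns does not change the residuals of RBGS. Logarithms without a base are natural, $C$ denotes an absolute constant, and $x^\pm=\max(\pm x,0)$.

**Definition 1.** *The load of a partition $P$ is $\operatorname{load}(P)=\max_{\tau\in P}\|A_\tau\|^2$. In the two-choice model, column $i$ receives offers $u_i,v_i$, all independent and uniform in $\{1,\dots,s\}$. A selection puts each column in one of its offered blocks. An online rule places column $i$ before seeing later columns or offers.*

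The matrix and the order of its columns are fixed before the offers are drawn.

### 1.2. Organization

Section 1.3 reviews earlier work, and Section 1.4 constructs the online rule. Section 2 proves the upper bounds and applies them to RBGS. Section 3 gives matching examples, and Section 4 lists open questions.

### 1.3. Related Works

**1.3.1. RBGS.** Suppose $A$ has full column rank, $x_*$ is the least-squares solution, and $e_t=A(x_t-x_*)$. One step on the block $\tau$ gives $e_t=(I-A_\tau A_\tau^\dagger)e_{t-1}$. We have $A_\tau A_\tau^\dagger\succeq A_\tau A_\tau^*/\operatorname{load}(P)$. Hence, sampling uniformly from at most $s$ blocks,

$$\mathbb E\|e_t\|^2\le\Big(1-\frac{\sigma_{\min}^2(A)}{s\operatorname{load}(P)}\Big)^t\|e_0\|^2. \tag{2}$$

This is the rate in [Wu18], whose parameter $\alpha$ can be taken to be $1/\operatorname{load}(P)$; see also [NZZ15]. Later work on block selection uses fresh blocks [TVW+17], or a stored collection of overlapping blocks after Hadamard preprocessing [DNRY25]. Here we keep a single partition.

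**1.3.2. Pavings.** Under (1), a random partition has load $O(\log n)$ [NT14]. The matrix Chernoff inequality improves this to $O(\log n/\log\log n)$, as in the rounding bound of [HO14]. We use that inequality in the following form [Tro12]. If the $X_i$ are independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le\rho$ and $\|\sum\mathbb EX_i\|\le\mu$, then for $x>0$,

$$\Pr\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le d\,(e\mu/x)^{x/\rho}. \tag{3}$$

Repeated column subset selection gives constant load with $O(\|A\|^2\log n)$ blocks [Tro09, NT14]. The solution of the Kadison–Singer problem removes the logarithm. We need the following statement, from [MSS15] in the form recorded in [Bow24, Theorem 1.1].

**Theorem A.** *Let $\psi_i$ be independent, finitely supported random vectors with $\|\psi_i\|\le1$ and $\sum\mathbb E\psi_i\psi_i^*\preceq\beta I$. With positive probability, $\|\sum\psi_i\psi_i^*\|\le(\sqrt\beta+1)^2$.*

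This gives load at most 4 when every block is available to every column and the whole matrix is known. Our results concern restricted or online choices. Splitting each column evenly among its offers, and then applying (3) and Theorem A, certifies constant load only with about $\log n$ offers.

**1.3.3. Balanced allocations.** Place $s$ balls in $s$ bins. With probability $1-o(1)$, one choice gives maximum load $(1+o(1))\log s/\log\log s$, and two choices made greedily give $\log_2\log_2s\pm O(1)$. No online rule with two independent uniform choices is stochastically better than the greedy one [ABKU99]. Offline, two choices give constant load [SEK03]. Repeated draws are studied in [CS01], and balls with random vector weights in [BM05]. We know of no earlier version of these results for the spectral norm.

**1.3.4. Techniques.** The online proof combines the layered induction of [ABKU99] with the barrier method of [BSS12], used in expectation as in [CMP16]. The offline proof applies an inverse-power potential, as in [ALO15], to a matrix-weighted analogue of the Bethe Hessian [SKZ14]. Lemma 3 adapts the correlation-gap argument [ADSY12] and the contraction principle [LT91].

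### 1.4. The Two-Choice Paving Rule

**1.4.1. Deriving the Algorithm.** In the scalar problem, a bin is a stack of slots, each holding one ball. We replace a slot by a *layer*, which may hold many columns but has bounded spectral norm.

A layer has parameters $\theta,\mu>0$ and $0<\eta\le1/4$, with $\theta\ge1/(1-2\eta)$. Its barrier at time $t$ is

$$Z_t=\theta I+\frac\mu s\sum_{i\le t}a_ia_i^*\preceq(\theta+\mu)I.$$

Let $S_u$ be the sum of $a_ia_i^*$ over the columns stored so far in this layer of block $u$. The block *accepts* column $t$ in this layer if

$$a_t^*(Z_t-S_u)^{-1}a_t\le1-\eta, \tag{4}$$

and *refuses* it otherwise. Storing an accepted column preserves $S_u\prec Z_t$. So each block's share of the layer always has norm at most $\theta+\mu$.

Let $J$ be the least $j\ge1$ with $2^{-2^j-2j-7}\le s^{-2/3}$. Put $p_j=2^{-2^j-2j-7}$ for $j<J$, and $p_J=s^{-2/3}$. We use $J$ layers, with

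$$(\theta_1,\mu_1,\eta_1)=\Big(2^9,\,32,\,\frac14\Big),\qquad(\theta_j,\mu_j,\eta_j)=\Big(\frac1{1-2^{1-j}},\;2^{j+3}p_{j-1},\;2^{-j}\Big)\quad(2\le j\le J).$$

> **Algorithm 1: Two-choice paving**
>
> If $s<(8\log n)^3$, put every column in its first offered block. Otherwise, for $t=1,\dots,n$:
>
> 1. Find the lowest layer in which $u_t$ or $v_t$ accepts $a_t$.
> 2. Store $a_t$ in that layer of an accepting offered block, preferring $u_t$.
> 3. If there is no such layer, put $a_t$ in block $u_t$ as *overflow*.

A step uses only the two offered blocks and the running sum $\sum_{i\le t}a_ia_i^*$. It requires at most $2J$ positive definite solves.

> **Algorithm 2: Paving by repeated draws**
>
> Use one layer, with $(\theta,\mu,\eta)=(16,32,1/4)$. For each column, draw uniform blocks until one accepts it, and store it there.

## 2. ANALYSIS OF TWO-CHOICE PAVINGS

### 2.1. Main results

**Theorem 1.** *Assume (1). With probability at least $1-1/n$ over the offers, there is a selection of load at most $CL$.*

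**Theorem 2.** *Assume (1). With probability at least $1-1/n$, Algorithm 1 produces a selection of load at most $\log_2\log_2s+CL$.*

**Theorem 3.** *Assume (1) and $s\ge8\log n$. With probability at least $1-1/n$, every column in Algorithm 2 is accepted by at least half of the blocks when it arrives. In that case the algorithm places all columns, and the load is at most 48.*

We treat the online results first. Both follow from one lemma.

### 2.2. Online selection

**Lemma 1.** *Consider one layer. At each step, suppose that the arriving column is stored in at most one block, which accepts it. Suppose also that, given the past, the probabilities $\pi_u$ of storing it in block $u$ satisfy*

$$\pi_u\le\frac{\mu\eta}{4s},\qquad\sum_u\pi_u\le r.$$

*Then for every $k$ and $\ell>0$, the probability that more than $4rs/(\eta\theta)^2+\ell$ blocks refuse column $k$ is at most $e^{-\ell}$.*

*Proof.* For $0\preceq S\prec Z$ define

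$$Q(Z,S)=S+S(Z-S)^{-1}S=Z(Z-S)^{-1}Z-Z\succeq0.$$

The first expression shows that $Q$ decreases in $Z$. Fix the deterministic vector $x=Z_k^{-1}a_k$, which has norm at most $1/\theta$. Let $q_u(t)=x^*Q(Z_t,S_u(t))x$, where $S_u(t)$ is the state after step $t$. The second expression gives

$$a_k^*(Z_k-S_u(k-1))^{-1}a_k\le q_u(k-1)+1/\theta.$$

So a block that refuses column $k$ has $q_u(k-1)>1-\eta-1/\theta\ge\eta$.

Consider step $t$. Write $S=S_u(t-1)$ and $B=Z_t-S$, and put

$$c_t=\langle x,a_t\rangle,\qquad\omega_u=x^*SB^{-1}a_t.$$

We use the Sherman–Morrison formula twice. By the first expression for $Q$, raising the barrier from $Z_{t-1}$ to $Z_t$ decreases $q_u$ by at least $(\mu/s)\omega_u^2$. By the second, storing $a_t$ then increases it by

$$\frac{(x^*Z_tB^{-1}a_t)^2}{1-a_t^*B^{-1}a_t}\le\frac{(c_t+\omega_u)^2}{\eta}\le\frac{2(c_t^2+\omega_u^2)}\eta.$$

Let $\phi_u(t)=q_u(t)/\eta$ until this quantity first reaches or exceeds 1, and freeze $\phi_u$ at 1 from that time on. Put $\Phi=\sum_u\phi_u$, so that $\Phi(0)=0$.

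At each step at most one $\phi_u$ jumps upward, and its jump is at most 1. Use $e^y\le1+2y$ on $[0,1]$, and sum only over unfrozen blocks:

$$\mathbb E\big[e^{\Phi(t)-\Phi(t-1)}\mid\text{past}\big]\le\exp\Big(-\frac{\mu}{s\eta}\sum_u\omega_u^2\Big)\Big(1+\frac4{\eta^2}\sum_u\pi_u(c_t^2+\omega_u^2)\Big)\le e^{4rc_t^2/\eta^2}.$$

The terms in $\omega_u$ disappear because $4\pi_u/\eta^2\le\mu/(s\eta)$.

Since $\sum_tc_t^2\le s/\theta^2$, we obtain $\mathbb Ee^{\Phi(k-1)}\le e^{4rs/(\eta\theta)^2}$. At most $\Phi(k-1)$ blocks refuse column $k$, and Markov's inequality completes the proof. ∎

*Proof of Theorem 3.* Let $T$ be the first step at which more than $s/2$ blocks refuse the arriving column. Whether $T=t$ is known before the draws of step $t$. Modify the process so that it stores nothing from step $T$ on.

Then $\pi_u\le2/s=\mu\eta/(4s)$, and we may take $r=1$. Since $4s/(\eta\theta)^2=s/4$, Lemma 1 with $\ell=s/4$ gives $\Pr(T=k)\le e^{-s/4}\le n^{-2}$. Sum over $k$. The load is at most $\theta+\mu=48$. ∎

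*Proof of Theorem 2.* We may regard the columns as vectors in $\mathbb R^n$ when applying (3).

First suppose $s<y^3$, where $y=8\log n$. Then $x=66L$ satisfies $x\ge2.75\,y/\log y\ge e\sqrt y$, so $x\log(x/e)\ge11\log n$. By (3), the load exceeds $x$ with probability at most $sn(e/x)^x\le1/n$.

Now suppose $s\ge(8\log n)^3$. Let $T$ be the first step at which, for some $j$, more than $p_js$ blocks refuse the arriving column in layer $j$. Again store nothing from step $T$ on. Put $\ell=s^{1/3}/2$, so that $\ell\le p_js/2$ for every $j$.

Layer 1 satisfies the hypotheses of Lemma 1 with $r=1$, and

$$\frac{4r}{(\eta_1\theta_1)^2}=2^{-12}\le\frac{p_1}2.$$

A column reaches layer $j\ge2$ only if both offers refuse it in layer $j-1$. For this layer we therefore have $\pi_u\le2p_{j-1}/s=\mu_j\eta_j/(4s)$ and $r=p_{j-1}^2$. Moreover,

$$\frac{4r}{(\eta_j\theta_j)^2}\le4^{j+1}p_{j-1}^2=2^{-2^j-2j-8}\le\frac{p_j}2.$$

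Lemma 1 now gives $\Pr(T\le n)\le nJe^{-\ell}\le n^{-2}$.

Before time $T$, each column overflows with conditional probability at most $p_J^2=s^{-4/3}$. The overflow set can thus be coupled inside an independent Bernoulli sample of that density. By (3), the sum of $a_ia_i^*$ over this sample has norm at most $9L$, except with probability $ns^{-3L}=n^{-2}$.

Finally, $\theta_j+\mu_j\le1+5\cdot2^{-j}$ for $j\ge2$, and $J\le\lceil\log_2\log_2s\rceil$. Adding the layers and the overflow bounds the load by $J+546+9L$. ∎

### 2.3. Offline selection

The load never exceeds $s$, so we may assume that $s$ is larger than a suitable absolute constant. We again take $a_i\in\mathbb R^n$.

A *test vector* is $\mathbf y=(y_1,\dots,y_s,z_1,\dots,z_s)\in(\mathbb R^n)^{2s}$. We call the $y_u$ its left components and the $z_v$ its right components, and we set $y_0=z_0=0$. By duality, our task will reduce to bounding

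$$\sum_i\min\big(\langle a_i,y_{u_i}\rangle^2,\langle a_i,z_{v_i}\rangle^2\big).$$

We compare each minimum with the quadratic forms

$$\varphi_{i,u,v,w}(\mathbf y)=2w\xi\zeta-w^2(\xi^2+\zeta^2),\qquad\xi=\langle a_i,y_u\rangle,\quad\zeta=\langle a_i,z_v\rangle.$$

Let $D=\lceil\log_4s\rceil$ and $\mathcal W=\{\pm2^{-j}:1\le j\le D\}$. Then

$$\min(\xi^2,\zeta^2)\le3\max_{w\in\mathcal W}\varphi_{i,u,v,w}^++\frac4s(\xi^2+\zeta^2). \tag{5}$$

To check this, suppose $0<|\xi|\le|\zeta|$ and put $\rho=|\xi/\zeta|$. If $\rho<2^{1-D}$, the last term of (5) suffices. Otherwise choose $w\in\mathcal W$ with the sign of $\xi\zeta$ and $\rho/4<|w|\le\rho/2$. Then $\varphi\ge2\zeta^2|w|(\rho-|w|)\ge\frac38\xi^2$.

The best $w$ in (5) depends on $\mathbf y$. We first study an auxiliary experiment in which it does not.

For each pair $k=(i,j)$ with $i\le n$ and $j\le D$, independently draw a uniform sign $\varepsilon_k$ and two labels $u_k',v_k'$. Each label is 0 with probability $1/2$ and is otherwise uniform in $\{1,\dots,s\}$. Put

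$$w_k=2^{-j},\qquad F_k=\varphi_{i,u_k',v_k',\varepsilon_kw_k},\qquad q=\lceil20L\rceil.$$

**Lemma 2.** *With probability at least $1-n^{-2}$, every test vector satisfies $\sum_kF_k(\mathbf y)\le16q\|\mathbf y\|^2$.*

*Proof.* Number the pairs $k=1,\dots,N$, where $N=nD\le n^2$. Put $\delta=1/(16q)$, and let $b_k=\sqrt\delta\,a_i$ for $k=(i,j)$.

Let $f_k\in(\mathbb R^n)^{2s}$ contain $b_k$ in left component $u_k'$, and let $g_k$ contain $b_k$ in right component $v_k'$. Their other components are zero, and a label 0 gives the zero vector. Define

$$H_t=I+\sum_{k\le t}\Big[w_k^2(f_kf_k^*+g_kg_k^*)-\varepsilon_kw_k(f_kg_k^*+g_kf_k^*)\Big].$$

It suffices to show that $H_N\succ0$.

Call a symmetric matrix $H$ *$c$-tame* if $H\succeq s^{-1/4}I$ and every diagonal $n\times n$ block of $H^{-1}$ is at most $cI$. Deleting a component preserves this property. Indeed, the inverse of a principal submatrix of a positive definite matrix is dominated by the corresponding submatrix of its inverse.

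*Step 1: except with probability $6n^{-35}$, every $H_t$ that is 2-tame is 1-tame.*

For a right component $v$, the matrix $\sum_{k:v_k'=v}b_kb_k^*$ has mean at most $DI$. For large $s$ we have $eD\le s^{1/8}$. By (3), its norm exceeds $s^{1/4}$ with probability at most $ns^{-2q}$. The same holds on the left. Thus, except with probability $2n^2s^{-2q}$,

$$\Big\|\sum_kf_kf_k^*\Big\|\le s^{1/4}\quad\text{and}\quad\Big\|\sum_kg_kg_k^*\Big\|\le s^{1/4}. \tag{6}$$

Fix $t$ and a left component $u$. Let $H'$ be $H_t$ with that component deleted, and let $\tau=\{k\le t:u_k'=u\}$. Condition on all signs, all right labels, and all the variables $u_k'\mathbf 1[u_k'\ne u]$. This determines $H'$ and the $g_k$. The events $k\in\tau$ remain independent, and each has probability at most $1/(s+1)$.

Suppose that $H'$ is 2-tame and that the second bound in (6) holds. Both conditions are determined by the conditioning. The vectors $h_k=(H')^{-1/2}g_k$ then satisfy

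$$\|h_k\|^2\le2\delta,\qquad\sum_kh_kh_k^*\preceq s^{1/2}I.$$

By (3),

$$\sum_{k\in\tau}h_kh_k^*\preceq I \tag{7}$$

except with conditional probability $2n^2(es^{-1/2})^{8q}\le2n^2s^{-2q}$. Right components are treated symmetrically. A union bound over $t$ and all components, together with (6), gives total failure probability at most $6n^5s^{-2q}\le6n^{-35}$.

Outside these failures, suppose that $H_t$ is 2-tame. Then $H'$ is 2-tame, so (7) holds. The diagonal block of $H_t$ at $u$, and the rest of that block column, are

$$I+\sum_{k\in\tau}w_k^2b_kb_k^*\qquad\text{and}\qquad V=-\sum_{k\in\tau}\varepsilon_kw_kg_kb_k^*.$$

For $y\in\mathbb R^n$, (7) gives

$$y^*V^*(H')^{-1}Vy=\Big\|\sum_{k\in\tau}\varepsilon_kw_k\langle b_k,y\rangle h_k\Big\|^2\le\sum_{k\in\tau}w_k^2\langle b_k,y\rangle^2.$$

The Schur complement at $u$ is therefore at least $I$, so $(H_t^{-1})_{uu}\preceq I$. The same holds at every component.

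*Step 2: a supermartingale.*

Suppose that $H_{t-1}$ is 1-tame, and put $R=H_{t-1}^{-1}$. The two-column matrix $U=R^{1/2}[f_t,g_t]$ satisfies $\|U\|^2\le2\delta$. Let $K$ be the $2\times2$ matrix that swaps coordinates. Then

$$H_t=R^{-1/2}(I+X)R^{-1/2},\qquad X=w_t^2UU^*-\varepsilon_tw_tUKU^*.$$

We have $\|X\|\le4\delta=1/(4q)$. Averaging over the sign $\varepsilon_t$ alone,

$$\mathbb EX=w_t^2UU^*,\qquad\mathbb EX^2=w_t^4(UU^*)^2+w_t^2(UKU^*)^2\preceq\frac1{4q}\,\mathbb EX.$$

Taylor's theorem gives $(1+x)^{-q}\le1-qx+3q^2x^2$ for $|x|\le1/(4q)$. Hence $\mathbb E(I+X)^{-q}\preceq I$.

The Lieb–Thirring inequality [LT76] states that $\operatorname{tr}(R^{1/2}YR^{1/2})^q\le\operatorname{tr}(R^qY^q)$ for positive semidefinite $R,Y$. With $Y=(I+X)^{-1}$, it yields

$$\mathbb E\big[\operatorname{tr}H_t^{-q}\mid\text{past}\big]\le\operatorname{tr}H_{t-1}^{-q}.$$

We also have $H_t\succeq\frac34H_{t-1}$. So $H_t$ is positive definite, and the diagonal blocks of its inverse are at most $2I$.

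Let $T$ be the first time that $H_t$ is not 1-tame. Since $H_0=I$, the process $\operatorname{tr}H_{t\wedge T}^{-q}$ is a nonnegative supermartingale starting at $2sn$.

If $T\le N$ and the conclusion of Step 1 holds, then $H_T$ is not 2-tame. This forces $\lambda_{\min}(H_T)<s^{-1/4}$, and so $\operatorname{tr}H_T^{-q}>s^{q/4}\ge n^5$. By Markov's inequality,

$$\Pr(T\le N)\le6n^{-35}+2n^{-3}\le n^{-2}.\qquad∎$$

The next lemma transfers this bound to the original offers. Let

$$G_i=\max_{w\in\mathcal W}\varphi^+_{i,u_i,v_i,w},\qquad\bar F_k(\mathbf y)=\mathbb E\,F_k(\mathbf y)^-.$$

For a continuous function $h$ of the test vector, let $\max h$ denote its maximum over the unit ball.

**Lemma 3.** *For every deterministic continuous $h$, every $i$, and every pair $k$:*

*(a)* $\ \mathbb E\max(h+G_i/16)\le\mathbb E\max\big(h+\sum_{j}F_{(i,j)}^+\big)$;

*(b)* $\ \mathbb E\max(h+F_k^+)\le\mathbb E\max(h+F_k+4\bar F_k)$.

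*Proof.* (a) Put $\Delta(g)=\max(h+g)-\max h$. This functional is monotone and convex, vanishes at 0, and commutes with finite pointwise maxima.

Fix $t>0$, and let $\kappa=\sum_j\Pr(\Delta(F_{(i,j)}^+)>t)$. Each triple $(u,v,w)$ with $u,v\ge1$ and $|w|=2^{-j}$ is drawn by the pair $(i,j)$ with probability $1/(8s^2)$. A union bound over $w$ therefore gives $\Pr(\Delta(G_i)>t)\le8\kappa$. By independence and monotonicity,

$$\Pr\Big(\Delta\Big(\sum_jF^+_{(i,j)}\Big)>t\Big)\ge1-e^{-\kappa}\ge\frac1{16}\Pr(\Delta(G_i)>t).$$

Integrate over $t$, and use $\Delta(G_i/16)\le\Delta(G_i)/16$.

(b) Let $\mathbf y_*$ maximize $h$. For every outcome,

$$\max(h+F_k^+)=\max\{\max h,\ \max(h+F_k)\}\le\max(h+F_k)+F_k(\mathbf y_*)^-.$$

Let $\mathcal E$ be the event $u_k'=v_k'=0$. It has probability $1/4$, and $F_k$ vanishes identically on it. Since $\bar F_k\ge0$,

$$\max(h+F_k+4\bar F_k)\ge\max(h+F_k)+4\bar F_k(\mathbf y_*)\mathbf 1_{\mathcal E}.$$

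The final terms of the two displays have the same expectation. ∎

**Lemma 4.** *With probability at least $1-1/n$, every test vector satisfies*

$$\sum_i\min\big(\langle a_i,y_{u_i}\rangle^2,\langle a_i,z_{v_i}\rangle^2\big)\le CL\|\mathbf y\|^2. \tag{8}$$

*Proof.* For any assignment of labels to the $n$ columns, (1) implies

$$\sum_i(\xi_i^2+\zeta_i^2)\le s\|\mathbf y\|^2. \tag{9}$$

With the random auxiliary labels at a fixed $j$, this sum has expectation at most $\frac12\|\mathbf y\|^2$. Also, $\varphi\le|w|(\xi^2+\zeta^2)$ and $|\varphi|\le2|w|(\xi^2+\zeta^2)$. Summing over $j$ gives

$$\sum_kF_k\le s\|\mathbf y\|^2,\qquad\sum_k\bar F_k\le\|\mathbf y\|^2.$$

Apply Lemma 3(a) to one column at a time, and then Lemma 3(b) to one pair at a time. In each application, condition on all other terms and include them in $h$. We obtain

$$\mathbb E\max\Big(\frac1{16}\sum_iG_i-(16q+4)\|\mathbf y\|^2\Big)\le\mathbb E\max\Big(\sum_kF_k-16q\|\mathbf y\|^2\Big)\le sn^{-2}\le\frac1n,$$

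where the middle inequality uses Lemma 2.

The maximum on the left is nonnegative, because $\mathbf y=0$ is allowed. By Markov's inequality, it is at most 1 with probability at least $1-1/n$. Homogeneity then gives $\sum_iG_i\le16(16q+5)\|\mathbf y\|^2$ for all $\mathbf y$. Combine this with (5) and (9). ∎

*Proof of Theorem 1.* Fix offers for which (8) holds. A fractional selection sends a share $\lambda_i\in[0,1]$ of $a_ia_i^*$ to block $u_i$ and the rest to block $v_i$. By the minimax theorem, the least fractional load is

$$\beta=\max\Big\{\sum_i\min\big(a_i^*Y_{u_i}a_i,\ a_i^*Y_{v_i}a_i\big):\ Y_u\succeq0,\ \sum_u\operatorname{tr}Y_u=1\Big\}.$$

Take a maximizer. Let all $y_u$ and $z_u$ be independent centered Gaussian vectors, with $y_u$ and $z_u$ having covariance $Y_u$. For independent standard normal variables $g,g'$, we have $\mathbb E\min(g^2,g'^2)=1-2/\pi$. Taking expectations in (8) therefore gives

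$$(1-2/\pi)\,\beta\le2CL.$$

Now take optimal shares $\lambda_i$. Independently for each $i$, let $\psi_i\in(\mathbb R^n)^s$ contain $a_i$ in component $u_i$ with probability $\lambda_i$, and in component $v_i$ otherwise. Then $\sum\mathbb E\psi_i\psi_i^*\preceq\beta I$. For every outcome, $\|\sum\psi_i\psi_i^*\|$ is the load of the corresponding selection. Theorem A supplies a selection of load at most $(\sqrt\beta+1)^2=O(L)$. ∎

### 2.4. Interpreting the Result

Suppose $A$ has full column rank and unit columns. Over an epoch of $n$ steps, the standard bound for single-column Gauss-Seidel contracts the expected squared error $\mathbb E\|e_t\|^2$ by $\exp(-\sigma_{\min}^2(A))$ [LL10]. By (2), $s$ steps of RBGS contract it by

$$\exp\big(-\sigma_{\min}^2(A)/\operatorname{load}(P)\big).$$

The load is thus the per-epoch disadvantage discussed in [Wu18]. For $s\ge n^c$, a second offer reduces this factor from order $\log n/\log\log n$ to $\log_2\log_2n+O_c(1)$ online, and to $O_c(1)$ offline. For $s\ge\max(\|A\|^2,8\log n)$, Algorithm 2 reduces it to 48. A column that half the blocks accept needs at most two draws on average.

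Block sizes can also be controlled. Splitting the blocks into pieces of at most $\lceil n/s\rceil$ columns produces at most $2s$ blocks and does not increase the load.

## 3. EXAMPLES

The following examples show that Theorems 1 and 2 are sharp.

**Proposition 1.** *For $2\le s\le n$, each statement below holds for some matrix with unit columns satisfying (1).*

*(a) With probability tending to 1 as $s\to\infty$, a single offer gives load $\Omega(\log s/\log\log s)$.*

*(b) Every online two-choice rule has load at least $\log_2\log_2s-C$, with probability tending to 1 as $s\to\infty$.*

*(c) With probability tending to 1 as $n\to\infty$, every two-choice selection has load at least $\min(s,L/8)$.*

*Proof.* For (a) and (b), let the first $s$ columns be the same unit vector. Let the others be orthonormal and orthogonal to it. The load is at least the largest number of equal columns in one block, so the results of Section 1.3.3 apply.

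For (c), the claim is trivial if $L\le8$, since the load is at least 1. Otherwise let $k=\min(s,\lfloor L/4\rfloor)$. Form $\lfloor n/k\rfloor$ groups of $k$ equal unit columns, using orthogonal directions for different groups and for any remaining columns.

All $2k$ offers to a given group equal 1 with probability $s^{-2k}\ge n^{-1/2}$. This happens to some group except with probability $\exp(-\lfloor n/k\rfloor n^{-1/2})$, and it forces load at least $k$. ∎

The dependence of RBGS on the load is real as well. Take $n=s$ and

$$A^*A=\Gamma=\tfrac12(I+\mathbf 1\mathbf 1^*),$$

so that $\sigma_{\min}^2(A)=1/2$. Suppose $P$ has $s'$ nonempty blocks, and its largest block $\tau$ has size $k\le s/2$. Then $\operatorname{load}(P)=(k+1)/2$.

Let $\Gamma_P$ be the block-diagonal part of $\Gamma$, and put $x=\mathbf 1_\tau-\frac k{s-k}\mathbf 1_{\tau^c}$. We have

$$x^*\Gamma x\le k,\qquad x^*\Gamma_Px\ge k\operatorname{load}(P).$$

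The mean projection $A\Gamma_P^{-1}A^*/s'$ therefore has an eigenvalue at most $1/(s'\operatorname{load}(P))$ on the range of $A$. Starting from a corresponding eigenvector,

$$\mathbb E\|e_t\|^2\ge\|\mathbb Ee_t\|^2\ge\Big(1-\frac{2\sigma^2_{\min}(A)}{s'\operatorname{load}(P)}\Big)^{2t}\|e_0\|^2.$$

On this matrix, the number of iterations needed is proportional to the load, as (2) predicts.

## 4. FUTURE DIRECTIONS

Theorem 1 is an existence statement. Its fractional selection solves a semidefinite program, but we round it using Theorem A and give no rounding algorithm. It would be useful to know whether a simple eviction procedure finds such a selection.

We do not know whether the condition $s\ge8\log n$ in Theorem 3 is necessary, up to a constant, for every online rule with bounded load.

Finally, we control only the largest singular value of each block, which is all that (2) requires. Bounds on the smallest singular value would also make the block solves well conditioned. We have not optimized the constants or tested the rules numerically.
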